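\documentclass[a4paper,12pt]{amsart}
\usepackage{fullpage}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{corollary}{Corollary}[section]
\numberwithin{equation}{section}

\newcommand{\R}{\mathbb{R}}
\newcommand{\N}{\mathbb{N}}
\newcommand{\Pp}{\mathbb{P}}
\newcommand{\Q}{\mathbb{Q}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\X}{\mathbb{X}}
\newcommand{\sP}{\mathcal{P}}
\newcommand{\sA}{\mathcal{A}}
\newcommand{\sD}{\mathcal{D}}
\newcommand{\sT}{\mathcal{T}}
\newcommand{\sK}{\mathcal{K}}
\newcommand{\sJ}{\mathcal{J}}
\DeclareMathOperator{\ex}{ex}

\title{The limits of concentration in the Generalized Chinese Restaurant Process}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
In the Generalized Chinese Restaurant Process with parameters $0<\alpha<1$ and $\theta>-\alpha$, the number of parts of size $k$ at time $n$ is close to $p_kSn^\alpha$, where $S$ is random and $p_k\asymp k^{-1-\alpha}$. Pereira, Oliveira and Ribeiro bounded the error simultaneously over a growing range of $k$. We determine how far such bounds can be improved as $n\to\infty$. Our main result is a Strassen-type law. It identifies all almost sure limit points of the rescaled errors, jointly over the sizes whose predicted count is at least of order $\log n$. Each limit consists of a deterministic region and at most countably many outliers, which obey one linear constraint for each scale of sizes. We also find the exact logarithmic asymptotics of the failure probability, for bounded tolerances much larger than the typical error. In particular, concentration with superpolynomially small failure probability holds for all $k\le K$ if and only if $K^{1+\alpha}=o(n^\alpha/(\log n)^{2-\alpha})$.
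\end{abstract}

\maketitle

\section{Introduction}

Random partitions with a power law for their part sizes are basic models in species sampling and Bayesian nonparametrics. The standard example is Pitman's \emph{Generalized Chinese Restaurant Process} (GCRP) \cite{pitman}, a growing sequence of partitions $\sP_n$ of $\{1,\dots,n\}$. When its parameter $\alpha$ lies in $(0,1)$, there are about $Sn^\alpha$ parts at time $n$, for a random $S>0$. The number $N_n(k)$ of parts of size $k$ is then approximately
\begin{equation}\label{eq:mu}
\mu_n(k):=p_k\,S\,n^\alpha,\qquad\text{where}\qquad
p_k:=\frac{\alpha\,\Gamma(k-\alpha)}{\Gamma(1-\alpha)\,k!}\sim\frac{\alpha\,k^{-1-\alpha}}{\Gamma(1-\alpha)}.
\end{equation}

Pereira, Oliveira and Ribeiro \cite{por} proved that this approximation holds for many $k$ at once. Their main theorem concerns
\[
\Delta_n(K):=\max_{k\le K}\left|\frac{N_n(k)}{p_kn^\alpha}-S\right|
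\]
for $K$ up to order $n^{\alpha/(2\alpha+4)}/(\log n)^{1/(2+\alpha)}$. It bounds $\Delta_n(K)$ by a multiple of $K^{2+\alpha}(A+\log n)\,n^{-\alpha/2}$ with probability $1-e^{-A}$. They conjectured that the range can be extended to $K=o(n^{\alpha/(1+\alpha)})$, or to something close to it.

We prove matching upper and lower bounds for two versions of this problem. The first version fixes a large $n$ and asks for the failure probability. Theorem \ref{thm:tail} gives its logarithm to first order. It implies that the best possible bound on $\Delta_n(K)$ at confidence $1-e^{-A}$ has order
\begin{equation}\label{eq:xistar}
\xi_n^*:=\sqrt{\frac{A^{1-\alpha}\,(A+\log K)\,K^{1+\alpha}}{n^\alpha}},
\end{equation}
provided $A\to\infty$ and $\xi_n^*$ stays bounded. The conjectured power of $n$ is thus correct, but a logarithmic loss is unavoidable.

The second version follows one trajectory forever and asks which patterns of errors it keeps displaying. Our main result, Theorem \ref{thm:main}, lists all such patterns at the scale $\sqrt{\mu_n(k)\log n}$, for the sizes with $\mu_n(k)$ at least of order $\log n$. The answer cannot be read off from the behavior at a fixed time. For instance, if $K=n^\gamma$ with $0<\gamma<\alpha/(1+\alpha)$, then
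\[
\max_{k\le K}\frac{|N_n(k)-\mu_n(k)|}{\sqrt{\mu_n(k)\log K}}
\]
tends to $\sqrt2$ in probability, yet almost surely its limit points fill the interval $[\sqrt2,2]$. Moreover, exceptional errors at different scales compete with one another: the value $2$ is never approached for two different exponents $\gamma$ along the same subsequence.

Both proofs use a continuous-time version of the process in which the counts are conditionally Poisson. The lower bound in the main theorem comes from a second moment argument over several time scales.

Section \ref{sec:model} describes the model. Section \ref{sec:results} contains the statements, a comparison with earlier work and an outline of the proofs. Section \ref{sec:poisson} collects inequalities for Poisson variables, and Section \ref{sec:prelim} connects them to the GCRP. The failure probability is computed in Section \ref{sec:tail}. Section \ref{sec:outliers} gives upper and lower bounds along a trajectory, which are combined in Section \ref{sec:proofmain}. Some remarks and an appendix with two elementary estimates close the paper.

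\medskip

\noindent{\bf Notation:} We use $\N=\{1,2,\dots\}$, $[n]=\{1,\dots,n\}$, and
\[
\beta:=\frac{\alpha}{1+\alpha},\qquad h(u):=u\log u-u+1\quad(u\ge0).
\]
The letters $c,C$ stand for positive constants that may change between lines. They may depend on $\alpha,\theta$ and on parameters that have been fixed. We write $a\asymp b$ if $c\le a/b\le C$, and $a\sim b$ if $a/b\to1$. Indices of sequences are often omitted.

\section{The model}\label{sec:model}

\subsection{Definitions}
Throughout the paper,
\[
0<\alpha<1\qquad\text{and}\qquad\theta>-\alpha
\]
are fixed. Elements of $[n]$ are called customers, and parts of $\sP_n$ are called tables. We write $V_n$ for the number of tables and $N_n(k)$ for the number of tables with exactly $k$ customers.

The process starts from $\sP_1=\{\{1\}\}$. Given the past, customer $n+1$ joins any given table of size $k$ with probability $(k-\alpha)/(n+\theta)$. With the remaining probability $(\alpha V_n+\theta)/(n+\theta)$, she opens a new table.

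\subsection{Some background}
The resulting partition of $\N$ is exchangeable. Almost surely,
\[
S:=\lim_{n\to\infty}V_n/n^\alpha
\]
exists in $(0,\infty)$, and $N_n(k)\sim\mu_n(k)$ for every fixed $k$. See \cite[Chapter 3]{pitman} for these facts. The variable $V_*$ of \cite{por} equals $S\,\Gamma(1+\theta+\alpha)/\Gamma(1+\theta)$, so \eqref{eq:mu} is exactly the centering used there.

\section{Results}\label{sec:results}

We begin with the failure probability at a given time.

\begin{theorem}[Proven in Section \ref{sec:tail}]\label{thm:tail}
Let $K=K_n\in\N$, and let $\xi=\xi_n>0$ be a bounded sequence. Set
\[
L:=\log K,\qquad H:=\left(\tfrac12\,\alpha^\alpha\,\xi^2\,p_K\,n^\alpha\right)^{1/(2-\alpha)},
\]
and assume that $H^{2-\alpha}/(1+L)\to\infty$. Then
\[
-\log\Pp\big(\Delta_n(K)\ge\xi\big)\sim J:=
\begin{cases}
(2-\alpha)H-L,&\text{if }H\ge L,\\[1mm]
(1-\alpha)\big(H^{2-\alpha}/L\big)^{1/(1-\alpha)},&\text{if }H<L.
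\end{cases}
\]
Similarly, if $\xi$ is bounded and $\xi^2n^\alpha\to\infty$, then
\begin{equation}\label{eq:tailV}
-\log\Pp\big(|V_n/n^\alpha-S|\ge\xi\big)\sim(2-\alpha)\left(\tfrac12\,\alpha^\alpha\xi^2n^\alpha\right)^{1/(2-\alpha)}.
\end{equation}
\end{theorem}

For fixed $K$ and $\xi$, the exponent has order $n^{\alpha/(2-\alpha)}$, although the counts have order $n^\alpha$. The next corollary gives the optimal error for \cite[Theorem 3.2]{por} and the exact range of validity of \cite[Corollary 3.1]{por}.

\begin{corollary}[Proven in subsection \ref{sec:cortail}]\label{cor:tail}
Let $K=K_n\in\N$.
\begin{enumerate}
\item There are constants $0<c_1<c_2$, depending only on $\alpha$, with the following property. If $A=A_n\to\infty$ and the sequence $\xi_n^*$ in \eqref{eq:xistar} is bounded, then for large $n$,
\[
\Pp\big(\Delta_n(K)\ge c_2\xi_n^*\big)\le e^{-A}\le\Pp\big(\Delta_n(K)\ge c_1\xi_n^*\big).
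\]
\item There exist $\xi_n\to0$ and $C_n\to\infty$ such that $\Pp(\Delta_n(K)\ge\xi_n)\le n^{-C_n}$ for large $n$ if and only if
\[
K=o\left(\frac{n^{\alpha/(1+\alpha)}}{(\log n)^{(2-\alpha)/(1+\alpha)}}\right).
\]
\end{enumerate}
\end{corollary}

For the main theorem we record all the errors at time $n\ge2$ in a single set:
\[
\Xi_n:=\{\chi_n(k):k\in\N\},\qquad
\chi_n(k):=\left(\frac{\log k}{\log n},\ \sqrt{\frac{\log n}{\mu_n(k)}},\ \frac{N_n(k)-\mu_n(k)}{\sqrt{\mu_n(k)\log n}}\right).
\]
We denote the coordinates of a point by $v=(x,w,z)$. The first gives the scale of $k$, and the third is the rescaled error. The second separates the sizes with $\mu_n(k)\asymp\log n$, all of which have $x\to\beta$. Note that $N_n(k)/\mu_n(k)=1+wz$ at $v=\chi_n(k)$.

For $w\ge0$ and $1+wz\ge0$, define the \emph{cost} and the \emph{excess} of $v$ by
\[
I(v):=\begin{cases}z^2/2,&w=0,\\ h(1+wz)/w^2,&w>0,\end{cases}
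\qquad\qquad \ex(v):=I(v)-x.
\]
Define also
\begin{align*}
\sD&:=\{(x,w,z)\in[0,\beta]\times[0,\infty)\times\R:\ (\beta-x)\,w=0,\ 1+wz\ge0\},\\
\sT&:=\{v\in\sD:\ \ex(v)\le0\}.
\end{align*}
We call $\sT$ the \emph{typical region}, and the points of $\sD\setminus\sT$ \emph{outliers}. A set $F$ is \emph{admissible} if $\sT\subset F\subset\sD$ and
\begin{equation}\label{eq:budget}
\sum_{v=(x,w,z)\in F\setminus\sT,\ x\le u}\ex(v)\ \le\ u\qquad\text{for every }u\in[0,\beta].
\end{equation}

We regard $\Xi_n$ as a closed subset of $\X:=\R^2\times[-\infty,\infty]$. The last factor is compact so that very large errors cannot disappear in the limit. Closed sets converge in the sense of Kuratowski: $F_n\to F$ if every point of $F$ is a limit of points $v_n\in F_n$, and every subsequential limit of such points lies in $F$. This is convergence in a compact metrizable topology, generated by the conditions ``meets a given open set'' and ``misses a given compact set'' \cite[Chapter 5]{beer}.

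\begin{theorem}[Main; proven in Section \ref{sec:proofmain}]\label{thm:main}
Almost surely, the subsequential limits of $(\Xi_n)_{n\ge2}$ are exactly the admissible sets. Moreover, $\Xi_n\to\sT$ in probability.
\end{theorem}

The theorem gives the best constants in almost sure versions of the concentration bound, both for the size of the error and for the range of $k$.

\begin{corollary}[Proven in subsection \ref{sec:cormain}]\label{cor:main}
\leavevmode
\begin{enumerate}
\item Suppose $\log K_n/\log n\to\gamma\in(0,\beta]$ and $K_n^{1+\alpha}=o(n^\alpha/\log n)$. Then
\[
M_n:=\max_{k\le K_n}\frac{|N_n(k)-\mu_n(k)|}{\sqrt{\mu_n(k)\log K_n}}
\]
tends to $\sqrt2$ in probability, and its set of limit points is almost surely $[\sqrt2,2]$. Almost surely, two such maxima with different exponents $\gamma$ do not tend to $2$ along a common subsequence.
\item Fix $\varepsilon\in(0,1)$, and let $k_n^*$ be the least $k$ with $|N_n(k)/\mu_n(k)-1|>\varepsilon$. Then
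\[
\frac{\Gamma(1-\alpha)}{(1+\alpha)\,h(1+\varepsilon)}\cdot\frac{(k_n^*)^{1+\alpha}\log n}{S\,n^\alpha}
\]
tends to $1$ in probability, and its set of limit points is almost surely $[1/2,1]$.
\end{enumerate}
\end{corollary}

\subsection{Related work}
For $V_n$, and for $N_n(k)$ with $k$ fixed, Bercu and Favaro \cite{bf1} proved mixed Gaussian limits and laws of the iterated logarithm. Iksanov and Kotelnikova \cite{ik} obtained laws of the iterated logarithm for fixed $k$ in Karlin's occupancy scheme. At the scale of Theorem \ref{thm:main}, all fixed sizes collapse to the point $(0,0,0)$.

For a single growing size $k=k_n$, Banderier, Kuba and Wallner \cite{bkw} found a transition to a mixed Poisson law at $k\asymp n^\beta$. The work closest to Theorem \ref{thm:main} is that of Garza and Wang \cite{gw}. They follow one count $N_n(k)$ over time windows of length of order $n/k$, and obtain Ornstein--Uhlenbeck and $M/M/\infty$ limits in distribution. Their time scale also underlies \eqref{eq:budget}. Our theorem concerns polynomially rare events, jointly over polynomially many sizes and windows.

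Large and moderate deviations for $V_n$ or for a fixed $N_n(k)$ are studied in \cite{fh,ff,ffg}. For $V_n$, see also the concentration inequality of \cite{bf2} and the precise asymptotics of \cite{pz}. These results estimate the probability that a count is itself large. Theorem \ref{thm:tail} is about its distance from the random center \eqref{eq:mu}, and allows $K$ to grow. To our knowledge, neither its exponent nor the cluster set in Theorem \ref{thm:main} was known.

Several ideas below are borrowed. The description of almost sure behavior by a cluster set follows Strassen \cite{strassen}. Maxima that converge in probability but oscillate over an interval occur for independently resampled arrays; see for example Jiang \cite{jiang}. Nested constraints like \eqref{eq:budget} are familiar from Derrida's generalized random energy model \cite{derrida}. Birth-process constructions of the GCRP appear in \cite{fh} and \cite[Section 3.4]{pitman}, and for $\alpha=0$ in \cite{tavare}. The Poisson representation of a linear birth process goes back to Kendall \cite{kendall}.

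\subsection{Proof outline}
We run the restaurant in continuous time $t\approx\log n$. Conditionally on one gamma variable $W$, the tables other than the first form a Poisson process of paths. Their counts at any one time are then independent Poisson variables. The first table is independent of all this, and we use it to return to a fixed number of customers without losing a power of $n$.

The cheapest way to produce a large error is to make $S$, and hence the variance of every count, unusually large. The two cases of Theorem \ref{thm:tail} reflect whether a further rare fluctuation is then needed, or whether one of the $K$ counts provides it for free. In the proof we condition on having $n$ customers at a suitably early time.

The reason for \eqref{eq:budget} is as follows. At a given time, one of the roughly $n^x$ sizes of scale $x$ comes close to an outlier $v$ with probability about $n^{-\ex(v)}$. While $n$ doubles, the counts of sizes up to $n^u$ are refreshed at most about $n^u$ times. So outliers at these sizes can afford a total excess of $u$. To prove that there is no other obstruction, we compare two times. We discard the scales that have not been refreshed between them, and show that the rare events at the remaining scales are asymptotically independent.

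\section{Poisson inequalities}\label{sec:poisson}

Write $\pi_\lambda(j):=e^{-\lambda}\lambda^j/j!$, with $\pi_\lambda(j)=0$ for $j<0$. Let $X$ be Poisson with mean $\lambda$ and put $D:=\lambda h(X/\lambda)$. For $a\ge0$, $\delta\in(0,1)$ and integers $j\ge0$,
\begin{equation}\label{eq:poisson}
\Pp(D\ge a)\le2e^{-a},\qquad \E\,e^{(1-\delta)D}\le\frac2\delta,\qquad
\pi_\lambda(j)\ge\frac{e^{-\lambda h(j/\lambda)}}{e\sqrt{j+1}}.
\end{equation}
The first inequality is Chernoff's bound, the second follows by integrating it, and the third follows from Stirling's formula. If $Y$ is a compensated Poisson process, started from $0$ on an interval of total intensity at most $\lambda$, then Doob's inequality gives
\begin{equation}\label{eq:doob}
\Pp(\sup|Y|\ge a)\le2\exp\big(-\vartheta a+\lambda(e^\vartheta-1-\vartheta)\big)\qquad(a\in\R,\ \vartheta>0).
\end{equation}

The next lemma says that Poisson counts of almost disjoint sets remain almost independent on rare events.

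\begin{lemma}\label{lem:decouple}
Let $\Pi$ be a Poisson process with intensity measure $\nu$. Let $\sA_1,\dots,\sA_d$ be sets of measures $\lambda_i\in(0,\infty)$ such that $\nu(\sA_i\cap\bigcup_{l\ne i}\sA_l)\le\rho\lambda_i$ for all $i$, where $\rho<1$. Then for integers $0\le j_i\le M\lambda_i$,
\[
\Pp\big(\Pi(\sA_i)=j_i\text{ for all }i\big)\le(1-\rho)^{-d}\exp\left(C\rho\sum_{i=1}^d\frac{(j_i-\lambda_i)^2}{\lambda_i}\right)\prod_{i=1}^d\pi_{\lambda_i}(j_i),
\]
where $C$ depends only on $d$ and $M$.
\end{lemma}

\begin{proof}
We first show that, for integers $j,u\ge0$ and with $0^0=1$,
\begin{equation}\label{eq:ratio}
\pi_{(1-\rho)\lambda}(j-u)\le(1-\rho)^{-1}\,\pi_\lambda(j)\,e^{-\rho(j-\lambda)}(j/\lambda)^u.
\end{equation}
This is a form of a known bound on the ratio of binomial to Poisson probabilities; see \cite{dw}. It is trivial for $u>j$, and for $u=0$ it follows from $1-\rho\le e^{-\rho}$. For $1\le u\le j$ it is equivalent to $(1-\rho)\pi_{(1-\rho)j}(j-u)\le\pi_j(j)$. Setting $l=j-u+1\in[j]$, we have
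\[
(1-\rho)j\,\pi_{(1-\rho)j}(l-1)=l\,\pi_{(1-\rho)j}(l)\le l\,\pi_l(l)\le j\,\pi_j(j),
\]
because $l^{l+1}e^{-l}/l!$ increases with $l$. This proves \eqref{eq:ratio}.

Let $\sA_i'=\sA_i\cap\bigcup_{l\ne i}\sA_l$, and write $U_i=\Pi(\sA_i')$, $\nu(\sA_i')=\rho_i\lambda_i$ and $b_i=j_i/\lambda_i$. The sets $\sA_i\setminus\sA_i'$ are disjoint from each other and from every $\sA_l'$. The probability in the lemma therefore equals $\E\prod_i\pi_{(1-\rho_i)\lambda_i}(j_i-U_i)$. Apply \eqref{eq:ratio} with $\rho_i$ to each factor, and then H\"older's inequality. The result follows from
\[
\big\|e^{-\rho_i(j_i-\lambda_i)}b_i^{U_i}\big\|_d=\exp\left(\frac{\rho_i\lambda_i}{d}\big(b_i^d-1-d(b_i-1)\big)\right)\le\exp\big(C\rho\lambda_i(b_i-1)^2\big).\qedhere
\]
\end{proof}

\section{Preliminary estimates in continuous time}\label{sec:prelim}

\subsection{A Poisson representation}
We use the following classical fact \cite{kendall}. Let $Y$ be a pure birth process started at $0$, which jumps from $j$ to $j+1$ at rate $b(j+d)$, where $b,d>0$. Then $e^{-bt}Y_t$ converges almost surely to a gamma variable $U$ with shape $d$ and scale $1$. Given $U$, the process $Y$ is Poisson with mean function $U(e^{bt}-1)$. (Indeed, for this mixed Poisson process, the conditional mean of $U$ given the past is $(Y_t+d)e^{-bt}$, so its jump rate is $b(Y_t+d)$.) In particular,
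\begin{equation}\label{eq:nb}
\Pp(Y_t=j)=\frac{\Gamma(d+j)}{\Gamma(d)\,j!}\,e^{-bdt}(1-e^{-bt})^j.
\end{equation}

Start at time $0$ with one customer. Let each table of size $k$ gain a customer at rate $k-\alpha$. Let a new table open at rate $\alpha V+\theta$ when there are $V$ tables. Write $n(t)$ for the number of customers at time $t$. The jump chain of this process is the GCRP. The total rate with $n$ customers is always $n+\theta$, so \emph{the jump chain is independent of $(n(t))_{t\ge0}$}.

Apply the fact above to $n(t)-1$ and to $V_{n(t)}-1$. The limits
\[
Z:=\lim_{t\to\infty}e^{-t}n(t),\qquad W:=\lim_{t\to\infty}e^{-\alpha t}V_{n(t)}
\]
are gamma variables with shapes $1+\theta$ and $1+\theta/\alpha$, and $S=W/Z^\alpha$. By the law of the iterated logarithm for Poisson processes, almost surely the event
\[
G_t:=\big\{|Ze^t/n(t)-1|\le te^{-t/2}\big\}
\]
holds for all large $t$.

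Once opened, tables grow independently of each other and of the opening times. Let $q_s(k,l)$ be the probability that a table of size $k$ has size $l$ after time $s$. It is given by \eqref{eq:nb} with $b=1$, $d=k-\alpha$ and $j=l-k$.

Call a table \emph{ordinary} if it is not the first one. Given $W$, ordinary tables open according to a Poisson process of intensity $\alpha We^{\alpha t}$. By the marking theorem, their size paths form a Poisson process $\Pi$. Let $X_t(k)$ be the number of ordinary tables of size $k$ at time $t$. Given $W$, the variables $X_t(k)$, $k\in\N$, are independent and Poisson, with means
\begin{equation}\label{eq:lambda}
\lambda_t(k):=\int_0^t\alpha We^{\alpha(t-s)}q_s(1,k)\,ds=Wp_ke^{\alpha t}(1-e^{-t})^k.
\end{equation}
The first table is independent of $(W,\Pi)$. Let $R_t:=\sum_kkX_t(k)$. Differentiating the identity $\sum_kp_ks^k=1-(1-s)^\alpha$ gives
\begin{equation}\label{eq:R}
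\E[R_t\mid W]=\alpha W(e^t-1),\qquad \operatorname{Var}(R_t\mid W)=\sum_kk^2\lambda_t(k)\le We^{2t}.
\end{equation}

Now let $t$ be large, and suppose that $G_t$ holds and $n(t)=n$. Since $S=W/Z^\alpha$ and $\beta<1/2$,
\begin{equation}\label{eq:means}
\begin{aligned}
\mu_n(k)&=Wp_ke^{\alpha t}\big(1+O(te^{-t/2})\big)&&\text{for all }k,\\
\lambda_t(k)&=Wp_ke^{\alpha t}\big(1+O(e^{-t/2})\big)&&\text{for }k\le e^{\beta t},
\end{aligned}
\end{equation}
with deterministic implied constants. Also $|N_n(k)-X_t(k)|\le1$. Hence, for $k\le e^{\beta t}$,
\begin{equation}\label{eq:compare}
\big|(N_n(k)-\mu_n(k))-(X_t(k)-\lambda_t(k))\big|\le1+\epsilon_tW\sqrt{p_ke^{\alpha t}},
\end{equation}
where $\epsilon_t:=Cte^{-(1-\alpha)t/2}\to0$.

\subsection{Returning to a fixed number of customers}

\begin{lemma}\label{lem:fixed}
Fix $j\in\N$. Let $t$ be sufficiently large and let $n\ge e^t$ be an integer. Put
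\[
y:=ne^{-t},\qquad\Lambda:=y^{-\alpha-\theta}(1-e^{-t})^{-n}.
\]
Let $E$ be an event determined by $S$ and $(N_n(k))_k$, and $E'$ an event determined by $W$ and $(X_t(k))_k$. Let $\eta\in(0,1)$.
\begin{enumerate}
\item If $E$ implies $E'$ on $G_t\cap\{n(t)=n\}$, then
\[
\Pp(E)\le C\big(\eta^{-\alpha}\Lambda\,\Pp(E')+\eta^{(1-\alpha)j}+e^{-cyt^2}\big).
\]
\item If $E'$ implies $E$ on $G_t\cap\{n(t)=n\}$, then
\[
\Pp(E)\ge c\,\Lambda e^{-2\eta y}\,\Pp\big(E',\ (1-\eta)n\le R_t<n\big)-2e^{-cyt^2}.
\]
\end{enumerate}
The constants depend only on $\alpha,\theta,j$.
\end{lemma}

Note that, as $t\to\infty$, we have $\Lambda=O(1)$ if $y=1$, and $\Lambda=e^{y+o(y)}$ if $y\to\infty$.

\begin{proof}
Let $\Q=\Pp(\,\cdot\mid n(t)=n)$. The jump chain has the same law under $\Q$ and $\Pp$. By the Markov property, $Ze^t$ is gamma with shape $n+\theta$ under $\Q$. Chernoff's bound gives $\Q(G_t^c)\le2e^{-cyt^2}$.

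Let $T$ be the size of the first table in $\sP_n$. Since that table grows independently of $(W,\Pi)$, for $i\in[n]$ we have
\[
\Q(E',\,T=i)=g_i\,\Pp(E',\,R_t=n-i),\qquad g_i:=\frac{q_t(1,i)}{\Pp(n(t)=n)}.
\]
By \eqref{eq:nb} and Stirling's formula,
\[
g_i\asymp\frac{i^{-\alpha}e^{-(1-\alpha)t}(1-e^{-t})^{i-1}}{n^\theta e^{-(1+\theta)t}(1-e^{-t})^{n-1}}=\Lambda\,(n/i)^\alpha(1-e^{-t})^i.
\]
For $i\le\eta n$ this gives $g_i\ge c\Lambda e^{-2\eta y}$. Summing over these $i$ proves (2).

For $i>\eta n$ it gives $g_i\le C\eta^{-\alpha}\Lambda$. Under the assumption of (1), therefore,
\[
\Pp(E,\,T>\eta n)\le C\eta^{-\alpha}\Lambda\,\Pp(E')+2e^{-cyt^2}.
\]
The event $E$ is invariant under permutations of $[n]$. By exchangeability, the same bound holds with $T$ replaced by the size of the table of any of the customers $1,\dots,j$. By Lemma \ref{lem:small}, these sizes are all at most $\eta n$ with probability at most $C\eta^{(1-\alpha)j}$. A union bound proves (1).
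\end{proof}

\section{Estimates on the failure probability}\label{sec:tail}

Here we prove Theorem \ref{thm:tail}. Let $E:=\{\Delta_n(K)\ge\xi\}$. Define $\omega,B>0$ by
\begin{equation}\label{eq:omega}
B=\max\{\omega,L\},\qquad \omega^{1-\alpha}B=H^{2-\alpha}=\tfrac12\alpha^\alpha\xi^2p_Kn^\alpha.
\end{equation}
Thus $\omega=B=H$ if $H\ge L$. Otherwise $B=L$ and $\omega=(H^{2-\alpha}/L)^{1/(1-\alpha)}$. The hypothesis gives $\omega\to\infty$, and in both cases
\begin{equation}\label{eq:J}
J=(1-\alpha)\omega+B-L=(2-\alpha)\omega-\omega L/B\ \in\ [(1-\alpha)\omega,(2-\alpha)\omega].
\end{equation}
So we must prove that $\log\Pp(E)=-J+o(\omega)$.

For a constant $u\ge1$, to be chosen, set
\[
y:=u\alpha\omega,\qquad t:=\log(n/y),\qquad b_k:=p_ke^{\alpha t},\qquad d_k:=\xi\sqrt{p_kp_K}\,n^\alpha.
\]
By \eqref{eq:omega} and the boundedness of $\xi$,
\begin{equation}\label{eq:dk}
d_k=\sqrt{2u^\alpha\omega Bb_k},\qquad \frac{B}{\omega b_K}=\frac{\alpha^\alpha\xi^2y^\alpha}{2\omega^{2-\alpha}}\longrightarrow0.
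\end{equation}
As $B\ge\omega$, it follows that $b_K\to\infty$. Hence $t\to\infty$, and $K\le e^{\beta t}$ for large $n$. We may therefore use \eqref{eq:compare} for all $k\le K$, and Lemma \ref{lem:fixed} with $\Lambda=e^{u\alpha\omega+o(\omega)}$.

\subsection{The upper bound}
Take $u=1$. Since $p_k$ is decreasing, $d_k\le\xi p_kn^\alpha$ for $k\le K$. By \eqref{eq:compare}, Lemma \ref{lem:fixed}(1) applies with
\[
E':=\big\{|X_t(k)-\lambda_t(k)|\ge d_k-1-\epsilon_tW\sqrt{b_k}\ \text{ for some }k\le K\big\}.
\]
Fix $\delta\in(0,1)$ and put $\vartheta_k=(1-\delta)\sqrt{2B/(\omega b_k)}$. By \eqref{eq:dk}, $\vartheta_k\to0$ uniformly in $k\le K$, and $\vartheta_kd_k=2(1-\delta)B$. Moreover, for large $n$ and every value of $W$,
\[
\vartheta_k\epsilon_tW\sqrt{b_k}+\lambda_t(k)(e^{\vartheta_k}-1-\vartheta_k)\le\big((1-\delta)^2+o(1)\big)\frac{WB}{\omega}\le(1-\delta)\frac{WB}{\omega}.
\]
Here we used $\lambda_t(k)\le Wb_k$ and $B/\omega\ge1$. Now \eqref{eq:doob} gives
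\[
\Pp(E'\mid W)\le3\exp\big(L-2(1-\delta)B+(1-\delta)WB/\omega\big).
\]
The left side is at most $1$, so the inequality survives if we raise the right side to the power $\omega/B\le1$. Since $\E e^{(1-\delta)W}<\infty$, we obtain
\[
\Pp(E')\le C\exp\big(\omega L/B-2(1-\delta)\omega\big).
\]
Use Lemma \ref{lem:fixed}(1) with $\eta=e^{-\delta\omega}$ and a fixed $j$ such that $(1-\alpha)j\delta\ge2$. By \eqref{eq:J},
\[
\Pp(E)\le e^{-J+3\delta\omega+o(\omega)}+Ce^{-2\omega}.
\]
As $J\le2\omega$ and $\delta$ is arbitrary, $\log\Pp(E)\le-J+o(\omega)$.

\subsection{The lower bound}
Fix $u>1$, and then a small $\eta>0$. Let $\sK$ be the set of integers in $[(1-\eta)K,K]$, so that $|\sK|\ge\eta K$. From $p_k/p_{k+1}=(k+1)/(k-\alpha)$ we get $p_k/p_K=1+O(\eta)$ on $\sK$, uniformly in $K$. Let $E'$ be the event that
\begin{equation}\label{eq:Wrange}
(1-\eta)u\omega\le W\le(1-\eta)u\omega+1
\end{equation}
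and that some $k\in\sK$ satisfies
\begin{equation}\label{eq:hit}
0\le X_t(k)-\lambda_t(k)-\sqrt{2(1-\eta)B\lambda_t(k)}\le\sqrt{\lambda_t(k)}.
\end{equation}
Under \eqref{eq:Wrange},
\[
\sqrt{2(1-\eta)B\lambda_t(k)}\sim(1-\eta)u^{(1-\alpha)/2}d_k,
\]
while $\xi p_kn^\alpha=(1+O(\eta))d_k$ and the right side of \eqref{eq:compare} is $o(d_k)$. If $\eta$ is small enough in terms of $u$, then for large $n$ the event $E'$ implies $E$ on $G_t\cap\{n(t)=n\}$.

Condition on a value of $W$ in the range \eqref{eq:Wrange}; the following estimates are uniform in this value. We have $B\to\infty$ and, by \eqref{eq:dk}, $B/\lambda_t(k)\to0$. So every value $j$ of $X_t(k)$ allowed by \eqref{eq:hit} satisfies $\lambda_t(k)h(j/\lambda_t(k))\sim(1-\eta)B$. By \eqref{eq:poisson}, the event \eqref{eq:hit} has probability at least $e^{-B}$ for large $n$. Independence and $B\ge L$ give
\begin{equation}\label{eq:some}
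\Pp(E'\mid W)\ge1-\exp(-\eta Ke^{-B})\ge\tfrac12\eta\,e^{L-B}.
\end{equation}

It remains to control $R_t$. Write $R_t=R'+R''$, where $R'=\sum_{k\le K}kX_t(k)$. We have
\[
\E[R'\mid W]\le CWe^{\alpha t}K^{1-\alpha}=o(n),\qquad \E[e^{R'/K}\mid W]\le\exp\big(2\,\E[R'\mid W]/K\big).
\]
Hence $\Pp(R'>\eta n/4\mid W)\le e^{-\eta n/(8K)}$ for large $n$. This is negligible compared with \eqref{eq:some}, because $n/(K\omega)\to\infty$ and $B-L\le\omega$.

Given $W$, the variable $R''$ is independent of $(X_t(k))_{k\le K}$. By \eqref{eq:R}, it has mean $(1-\eta+o(1))n$ and variance $O(n^2/\omega)$. It is therefore within $\eta n/4$ of $(1-\eta)n$ with probability tending to $1$. Finally, \eqref{eq:Wrange} has probability at least $e^{-u\omega}$ for large $n$. Altogether,
\[
\Pp\big(E',\ (1-2\eta)n\le R_t<n\big)\ge c\,e^{-u\omega+L-B}.
\]
Lemma \ref{lem:fixed}(2), with $2\eta$ in place of $\eta$, yields
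\[
\log\Pp(E)\ge(1-4\eta)u\alpha\omega-u\omega+L-B-o(\omega).
\]
Letting $\eta\downarrow0$ and then $u\downarrow1$ gives $\log\Pp(E)\ge-J-o(\omega)$.

\subsection{The number of parts}
To prove \eqref{eq:tailV}, follow the case $K=1$ with $p_1$ replaced by $1$, $N_n(1)$ by $V_n$, and $X_t(1)$ by $X:=\sum_kX_t(k)$. Given $W$, the variable $X$ is Poisson with mean $\lambda=W(e^{\alpha t}-1)$. Inequality \eqref{eq:compare} holds after adding $e^{-\alpha t/2}$ to $\epsilon_t$.

The only step that changes is the control of $R_t$. Given $W$ and $X$, it is a sum of $X$ independent variables with law $(\lambda_t(k)/\lambda)_{k\in\N}$. On $E'$ we have $X\sim\lambda$. So by \eqref{eq:R}, its conditional mean is $(1-\eta+o(1))n$ and its conditional variance is $O(n^2/\omega)$. Thus $(1-2\eta)n\le R_t<n$ with conditional probability tending to $1$, as required. This completes the proof of Theorem \ref{thm:tail}.\qed

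\subsection{Proof of Corollary \ref{cor:tail}}\label{sec:cortail}
Let $f(a)=a^{1-\alpha}\max\{a,L\}$. This function is increasing, and $f(sa)/f(a)$ lies between $s^{1-\alpha}$ and $s^{2-\alpha}$. For $\xi=\kappa\xi_n^*$ with $\kappa$ fixed, \eqref{eq:omega} gives $f(\omega)=H^{2-\alpha}\asymp\kappa^2f(A)$, with constants depending only on $\alpha$. Since $A\to\infty$, Theorem \ref{thm:tail} applies. A large $\kappa$ makes $\omega\ge2A/(1-\alpha)$, and a small $\kappa$ makes $\omega\le A/4$. By \eqref{eq:J} we then have $J\ge2A$ and $J\le A/2$, respectively. This proves (1).

If $K$ satisfies the condition in (2), apply (1) with $A=C_n\log n$, where $C_n\to\infty$ so slowly that $\xi_n^*\to0$. If it does not, there is an $\varepsilon>0$ such that, for infinitely many $n$,
\[
K\ge K':=\big\lfloor\varepsilon\,(n^\alpha/(\log n)^{2-\alpha})^{1/(1+\alpha)}\big\rfloor.
\]
For $K'$ and $A=\log n$, the sequence $\xi_n^*$ has a positive finite limit. By (1), $\Pp(\Delta_n(K)\ge c)\ge1/n$ for infinitely many $n$.\qed

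\section{Bounds for the errors along a trajectory}\label{sec:outliers}

The continuous-time analogue of $\chi_n(k)$ is
\[
\zeta_t(k):=\left(\frac{\log k}{t},\ \sqrt{\frac{t}{\lambda_t(k)}},\ \frac{X_t(k)-\lambda_t(k)}{\sqrt{t\,\lambda_t(k)}}\right).
\]
Its cost is related to \eqref{eq:poisson} through
\[
D_t(k):=\lambda_t(k)\,h\big(X_t(k)/\lambda_t(k)\big)=t\,I(\zeta_t(k)).
\]
Taylor's formula gives
\begin{equation}\label{eq:I}
I(x,w,z)=z^2\int_0^1\frac{1-s}{1+swz}\,ds\ \ge\ \frac{z^2}{2+2w|z|}.
\end{equation}
In particular, $I$ is continuous, and it tends to infinity when $|z|\to\infty$ with $w$ bounded. Also, moving $z$ towards $0$ strictly decreases $I$.

\begin{lemma}\label{lem:transfer}
Take a sequence of times $t\to\infty$, sizes $k$ and outcomes in $G_t$, along which $W$ and $Z$ stay in a compact subset of $(0,\infty)$. If one of $\chi_{n(t)}(k)$ and $\zeta_t(k)$ converges to a point $v\in\X$, then so does the other, and $k\le e^{\beta t}$ eventually. In that case, either $v\in\sD$ and $I(\zeta_t(k))\to I(v)$, or $I(\zeta_t(k))\to\infty$.
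\end{lemma}

\begin{proof}
We have $\log n(t)=t+O(1)$. If either second coordinate is bounded, then $p_ke^{\alpha t}\ge ct$ by \eqref{eq:lambda} and \eqref{eq:means}. Hence $k\le e^{\beta t}$ eventually. By \eqref{eq:means} and \eqref{eq:compare}, each coordinate of $\chi_{n(t)}(k)$ is $1+o(1)$ times the same coordinate of $\zeta_t(k)$, plus $o(1)$. So the limits agree.

The limit $v=(x,w,z)$ has $0\le x\le\beta$. If $x<\beta$, then $\lambda_t(k)$ grows exponentially and $w=0$. If $z$ is finite, then $1+wz=\lim X_t(k)/\lambda_t(k)\ge0$, so $v\in\sD$. The claims about $I$ follow from \eqref{eq:I}.
\end{proof}

For the rest of this section we condition on $W$, and allow constants to depend on it.

\subsection{Short time intervals}

\begin{lemma}\label{lem:modulus}
Almost surely the following holds for all sequences of integers $m\to\infty$, sizes $k$, and times $s,t\in[m,m+1]$ with $|s-t|\le1/(km)$: if $\zeta_t(k)\to v\in\X$, then $\zeta_s(k)\to v$.
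\end{lemma}

\begin{proof}
Let $Y_t(k)=\sum_{l\ge k}X_t(l)$. Each table reaches size $k$ exactly once, so $t\mapsto Y_t(k)$ is a Poisson process. Its intensity is $\alpha We^{\alpha t}$ if $k=1$, and $(k-1-\alpha)\lambda_t(k-1)$ if $k\ge2$. In both cases this is at most $Wkp_ke^{\alpha t}$, and $kp_k$ is decreasing. The process $X_t(k)-\lambda_t(k)$ is the difference of the compensated versions of $Y_t(k)$ and $Y_t(k+1)$.

Fix $M\in\N$. Consider the pairs $(m,k)$ for which $a:=Wp_ke^{\alpha m}\ge m/M$. For large $m$ they satisfy $k\le e^{\beta m}$. Cut $[m,m+1]$ into $km$ equal intervals. On each interval, both Poisson processes have total intensity at most $ea/m$. Apply \eqref{eq:doob} with $\vartheta=4M\sqrt{m/a}\le4M^{3/2}$. With probability at least $1-Ce^{-4m}$, both compensated processes stay within $\sqrt{am}/M$ of their values at the left endpoint.

For each $m$ there are at most $me^{2m}$ choices of size and interval. By the Borel--Cantelli lemma, almost surely, for all $M$, all large $m$ and all such $k$,
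\begin{equation}\label{eq:osc}
\big|(X_s(k)-\lambda_s(k))-(X_t(k)-\lambda_t(k))\big|\le6\sqrt{am}/M
\end{equation}
whenever $s,t\in[m,m+1]$ and $|s-t|\le1/(km)$.

Now suppose that $\zeta_t(k)$ converges. Its second coordinate is bounded, so for every large $M$ we eventually have $a\ge m/M$. By \eqref{eq:lambda}, $\lambda_s(k)\sim\lambda_t(k)\ge(1-o(1))a$. Divide \eqref{eq:osc} by $\sqrt{s\lambda_s(k)}$ and let $M\to\infty$.
\end{proof}

\subsection{The upper bound}
We say that a list $(v_1,\dots,v_r)$ of points of $\X$ is \emph{realized} if there is a sequence of times $t\to\infty$, with distinct sizes $k_1,\dots,k_r$ for each of these times, such that $\zeta_t(k_i)\to v_i$ for every $i$. The points $v_i$ need not be distinct. We write $x_i$ for the first coordinate of $v_i$.

\begin{lemma}\label{lem:upper}
Almost surely, every realized list consists of points of $\sD$ and satisfies
\[
\sum_{i=1}^r\ex(v_i)\le\max_{i\le r}x_i.
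\]
\end{lemma}

\begin{proof}
Fix $r\in\N$ and a rational $\delta\in(0,1)$. Let $k_1<\dots<k_r\le e^m$, and let $s$ be one of the $k_rm$ times $m+j/(k_rm)$ in $[m,m+1)$. By independence and \eqref{eq:poisson},
\begin{equation}\label{eq:first}
\Pp\left((1-\delta)\sum_iD_s(k_i)\ge\sum_i\log k_i+\log k_r+\delta m\right)\le\frac{(2/\delta)^re^{-\delta m}}{k_r\prod_ik_i}.
\end{equation}
The sum over $s$ and the sizes is at most $(2/\delta)^rm(m+1)^re^{-\delta m}$, which is summable in $m$. So almost surely, for each $r$ and $\delta$, only finitely many of these events occur.

Consider a realized list. Passing to a subsequence and relabeling, assume $k_1<\dots<k_r$. By Lemma \ref{lem:transfer}, eventually $k_r\le e^m$ with $m=\lfloor t\rfloor$. By Lemma \ref{lem:modulus}, we may round $t$ down to one of the times $s$ above without changing any of the $r$ limits. Since the event in \eqref{eq:first} eventually fails,
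\[
(1-\delta)\limsup\sum_iI(\zeta_s(k_i))\le\sum_ix_i+\max_ix_i+\delta.
\]
Lemma \ref{lem:transfer} now shows that $v_i\in\sD$ and $I(\zeta_s(k_i))\to I(v_i)$. Let $\delta\downarrow0$.
\end{proof}

\subsection{The choice of windows}\label{sec:windows}
For the lower bounds we need events that force $\zeta_t(k)$ to be near a given point. Fix $v=(x,w,z)\in\sD$ with $x>0$. For large real $\tau$, set
\[
K_\tau:=\begin{cases}
e^{x\tau},&x<\beta,\\
e^{\beta\tau}/\tau,&x=\beta,\ w=0,\\
\big(\alpha Ww^2e^{\alpha\tau}/(\Gamma(1-\alpha)\,\tau)\big)^{1/(1+\alpha)},&w>0.
\end{cases}
\]
Let $\sK_\tau$ be the set of integers in $[K_\tau,(1+1/\tau)K_\tau]$ that lie in a prescribed residue class, with a fixed modulus. Then $|\sK_\tau|=e^{x\tau+o(\tau)}$. Uniformly in $k\in\sK_\tau$ and $t\in[\tau,\tau+1/\tau]$, the first two coordinates of $\zeta_t(k)$ tend to $(x,w)$.

For such $k$ and $t$, write $\lambda=\lambda_t(k)$, and let $\sJ_t(k)$ be the set of integers in
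\[
[j_0,\ j_0+\sqrt\lambda],\qquad j_0:=\max\{0,\ \lambda+z\sqrt{t\lambda}\}.
\]
Since $1+wz\ge0$, we have $(j-\lambda)/\sqrt{t\lambda}\to z$ uniformly for $j\in\sJ_t(k)$. Consequently,
\begin{equation}\label{eq:targets}
j=O(\lambda),\qquad(j-\lambda)^2/\lambda=O(\tau),\qquad\lambda h(j/\lambda)=\tau I(v)+o(\tau).
\end{equation}
As $\lambda\to\infty$, the set $\sJ_t(k)$ has at least $\sqrt\lambda/2$ elements. The first and third bounds in \eqref{eq:poisson} therefore give $\Pp(X_t(k)\in\sJ_t(k))=e^{-\tau I(v)+o(\tau)}$.

Let $E_\tau(t)$ be the event that $X_t(k)\in\sJ_t(k)$ for some $k\in\sK_\tau$. On this event, some $\zeta_t(k)$ is within $o(1)$ of $v$. Uniformly in $t\in[\tau,\tau+1/\tau]$,
\begin{equation}\label{eq:sigma}
\sigma(t):=\sum_{k\in\sK_\tau}\Pp\big(X_t(k)\in\sJ_t(k)\big)=e^{-\tau\ex(v)+o(\tau)},
\end{equation}
and by independence,
\begin{equation}\label{eq:Et}
1-e^{-\sigma(t)}\le\Pp(E_\tau(t))\le\sigma(t).
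\end{equation}

Our first use of these events shows that the typical region is filled at all large times.

\begin{lemma}\label{lem:fill}
Almost surely, for every $v\in\sT$ there are sizes $k_t$ such that $\zeta_t(k_t)\to v$ as $t\to\infty$.
\end{lemma}

\begin{proof}
The points with this property form a closed set. Points of negative excess are dense in $\sT$: shrink $z$ if $x>0$, and approximate $(0,0,0)$ by $(x,0,0)$. By separability, it suffices to treat one point $v$ with $\ex(v)<0$.

Cut $[m,m+1]$ into $m\lceil e^m\rceil$ equal intervals. At each endpoint $\tau$, the event $E_\tau(\tau)$ fails with probability at most $\exp(-e^{cm})$, by \eqref{eq:sigma} and \eqref{eq:Et}. Almost surely it therefore holds at all large endpoints. The sizes involved are at most $e^m$, so Lemma \ref{lem:modulus} covers the times in between.
\end{proof}

\subsection{Constructing outliers}
Call a list of outliers $(v_1,\dots,v_r)$ \emph{strict} if $x_1\le\dots\le x_r$ and
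\[
\sum_{i\le\ell}\ex(v_i)<x_\ell\qquad\text{for all }\ell\in[r].
\]

\begin{lemma}\label{lem:lower}
Almost surely, every strict list is realized.
\end{lemma}

\begin{proof}
By a diagonal argument, the realized lists of length $r$ form a closed set. By separability it suffices to treat one strict list. Choose $\eta>0$ such that
\begin{equation}\label{eq:slack}
\sum_{i\le\ell}\ex(v_i)\le x_\ell-2\eta\qquad\text{for all }\ell\in[r].
\end{equation}
Every $x_i$ is positive, so we may carry out the construction of subsection \ref{sec:windows} for each $v_i$. We use the residue class $i$ modulo $r$, and denote the resulting objects by $\sK^i_\tau$, $E^i_\tau(t)$ and $\sigma_i(t)$. Put $E(t)=\bigcap_iE^i_\tau(t)$. The sets $\sK_\tau^i$ are disjoint and $\sigma_i(t)\to0$, so \eqref{eq:Et} gives
\begin{equation}\label{eq:one}
\Pp(E(t))\sim\prod_{i=1}^r\sigma_i(t).
\end{equation}
All estimates in this proof are uniform over times in $[\tau,\tau+1/\tau]$. Define
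\[
U_\tau:=\tau\int_\tau^{\tau+1/\tau}\frac{\mathbf 1_{E(t)}}{\Pp(E(t))}\,dt.
\]
Then $\E U_\tau=1$. We will show that $\E U_\tau^2\le1+o(1)$.

Take times $t<t'=t+s$. Let $\ell=\ell(s)$ be the number of indices $i$ with
\[
s\le e^{-(x_i-\eta)\tau}.
\]
These indices are $1,\dots,\ell$, and we ignore their events at the later time:
\[
E(t)\cap E(t')\subset\bigcap_{i=1}^rE^i_\tau(t)\cap\bigcap_{i>\ell}E^i_\tau(t').
\]
Bound the probability of the right side by a sum over sizes $k_i\in\sK^i_\tau$ for $i\le r$, sizes $k_i'\in\sK^i_\tau$ for $i>\ell$, and the permitted values of $X_t(k_i)$ and $X_{t'}(k_i')$.

Each term prescribes the number of points of $\Pi$ in $2r-\ell$ sets of paths. Two sets attached to the same time are disjoint. For $i>\ell$ we have $k_i's\ge e^{\eta\tau-o(\tau)}$. By Lemma \ref{lem:overlap}, the sets satisfy the assumption of Lemma \ref{lem:decouple} with $\rho=e^{-\eta\tau/4}$, for large $\tau$. By \eqref{eq:targets} and $\rho\tau\to0$, each term is at most $1+o(1)$ times the product of its marginal probabilities. Summing, and using \eqref{eq:one}, we get
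\begin{equation}\label{eq:two}
\frac{\Pp(E(t)\cap E(t'))}{\Pp(E(t))\,\Pp(E(t'))}\le\frac{1+o(1)}{\prod_{i\le\ell}\sigma_i(t')}.
\end{equation}

Pairs of times with $\ell=0$ thus contribute at most $1+o(1)$ to $\E U_\tau^2$. For a given $\ell\ge1$, the corresponding pairs have Lebesgue measure at most $2e^{-(x_\ell-\eta)\tau}$. By \eqref{eq:sigma}, \eqref{eq:two} and \eqref{eq:slack}, they contribute at most
\[
2\tau^2\exp\left(-(x_\ell-\eta)\tau+\tau\sum_{i\le\ell}\ex(v_i)+o(\tau)\right)\le e^{-\eta\tau+o(\tau)}.
\]
Hence $\Pp(U_\tau>0)\ge1/\E U_\tau^2\to1$. By Fatou's lemma, almost surely $U_\tau>0$ for infinitely many integers $\tau$. For each of them $E(t)$ holds at some $t\in[\tau,\tau+1/\tau]$, and these times realize the list.
\end{proof}

\section{Proof of Theorem \ref{thm:main}}\label{sec:proofmain}

\subsection{The almost sure limits}
Work on the event of probability one where $G_t$ holds for all large $t$ and the conclusions of Lemmas \ref{lem:upper}--\ref{lem:lower} hold. The process $n(t)$ visits every positive integer. By Lemma \ref{lem:transfer}, the subsequential limits of $\Xi_n$ are therefore the limits of $\Xi_t':=\{\zeta_t(k):k\in\N\}$ along sequences $t\to\infty$.

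\medskip
\noindent\textit{Every limit is admissible.}
Let $F$ be such a limit. Lemmas \ref{lem:fill} and \ref{lem:upper} give $\sT\subset F\subset\sD$. Any finite list of distinct points of $F$ is realized, since sizes with different limits are eventually different. So by Lemma \ref{lem:upper}, every finite partial sum in \eqref{eq:budget} is at most $u$.

\medskip
\noindent\textit{Every admissible set is a limit.}
Let $F$ be admissible. For each $\varepsilon>0$, only finitely many of its points have excess above $\varepsilon$. Thus its outliers can be enumerated, and $F$ is closed in $\X$ by \eqref{eq:I}.

Lemma \ref{lem:lower} produces the outliers we want, but it might also produce others. We prevent this by using up the unspent part of \eqref{eq:budget} on points very near $\sT$. Given $\varepsilon\in(0,1)$, form a list as follows.
\begin{itemize}
\item Take the first $\lfloor1/\varepsilon\rfloor$ outliers of $F$, or all of them if there are fewer. Sort them by their first coordinates.
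\item Move each third coordinate towards $0$ by a positive amount less than $\varepsilon$, keeping the excess positive. By \eqref{eq:budget}, the list is now strict.
\item Append as many copies of $(\beta,0,\sqrt{2(\beta+\varepsilon)})$ as possible while keeping the total excess strictly below $\beta$. Each copy has excess $\varepsilon$.
\end{itemize}
The final list is strict, and its total excess is at least $\beta-\varepsilon$. By Lemma \ref{lem:lower}, it is realized along some sequence of times. By compactness, we may assume that $\Xi_t'$ converges along this sequence to a set $F_\varepsilon\subset\sD$.

The set $F_\varepsilon$ contains $\sT$ and the points of the list. If $v$ is any other point of $F_\varepsilon$, then the list with $v$ appended is also realized. Lemma \ref{lem:upper} then gives $\ex(v)\le\varepsilon$. So every point of $F_\varepsilon$ either lies within $\varepsilon$ of $F$ or has excess at most $\varepsilon$. As $\varepsilon\downarrow0$, all limits of such points belong to $F$. Conversely, each point of $F$ is a limit of points of $F_\varepsilon$. Hence $F_\varepsilon\to F$. The subsequential limits of a sequence in a metrizable space form a closed set, so $F$ is one of them.

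\subsection{Convergence in probability}
By Lemmas \ref{lem:transfer} and \ref{lem:fill}, an open set that meets $\sT$ almost surely meets $\Xi_n$ for all large $n$. It remains to show that $\Pp(\Xi_n\cap F\ne\emptyset)\to0$ for every compact $F\subset\X\setminus\sT$.

Fix $M>1$, put $t=\log n$, and define
\begin{align*}
E&:=\{\Xi_n\cap F\ne\emptyset,\ 1/M\le S\le M\},\\
E'_\delta&:=\{(1-\delta)D_t(k)\ge\log k+\delta t\ \text{ for some }k\le e^t\}.
\end{align*}
There is a $\delta\in(0,1)$ such that, for large $n$, $E$ implies $E'_\delta$ on $G_t\cap\{n(t)=n\}$. Otherwise we could choose counterexamples with $\delta\to0$, $n\to\infty$ and $\chi_n(k)\to v\in F$. Along them $Z\to1$ and $W=SZ^\alpha$, so Lemma \ref{lem:transfer} applies. Failure of $E'_\delta$ would then give $v\in\sD$ and $\ex(v)\le0$, contradicting $v\notin\sT$.

By \eqref{eq:poisson}, $\Pp(E'_\delta)\le(2/\delta)(t+1)e^{-\delta t}\to0$. Lemma \ref{lem:fixed}(1) with $y=j=1$ gives $\limsup_n\Pp(E)\le C\eta^{1-\alpha}$. Let $\eta\downarrow0$ and then $M\to\infty$. This completes the proof of Theorem \ref{thm:main}.\qed

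\subsection{Proof of Corollary \ref{cor:main}}\label{sec:cormain}
By compactness, it suffices to study subsequences along which $\Xi_n\to F$, with $F$ admissible. By \eqref{eq:budget}, every point of $F$ satisfies $I(v)\le2x$. Conversely, $\sT\cup\{v\}$ is admissible for every $v\in\sD$ with $I(v)\le2x$. The limits in probability follow from the case $F=\sT$ by the subsequence criterion.

\medskip
\noindent\textit{(1)} Along the subsequence, all limit points of $\sqrt\gamma\,M_n$ lie between
\[
\sup\{|z|:(x,0,z)\in F,\ x<\gamma\}\quad\text{and}\quad\sup\{|z|:(x,0,z)\in F,\ x\le\gamma\}.
\]
Both numbers belong to $[\sqrt{2\gamma},2\sqrt\gamma]$, and both equal $\sqrt{2\gamma}$ when $F=\sT$. Given $z\in(\sqrt{2\gamma},2\sqrt\gamma)$, both equal $z$ for the admissible set $\sT\cup\{(z^2/4,0,z)\}$. Since the set of limit points of $M_n$ is closed, it equals $[\sqrt2,2]$.

Suppose the maxima for $\gamma<\gamma'$ both tend to $2$ along the subsequence. Then $F$ contains two distinct points with first coordinates at most $\gamma'$, and with excesses at least $\gamma$ and $\gamma'$. This violates \eqref{eq:budget} at $u=\gamma'$.

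\medskip
\noindent\textit{(2)} Write $h_\varepsilon=h(1+\varepsilon)$. If $\chi_n(k)\to(x,w,z)$, then \eqref{eq:mu} gives
\[
\frac{\Gamma(1-\alpha)}{1+\alpha}\cdot\frac{k^{1+\alpha}\log n}{Sn^\alpha}\to\beta w^2,\qquad\frac{N_n(k)}{\mu_n(k)}-1\to wz.
\]
So the limit points of the quantity in the statement lie between
\[
\inf\{\beta w^2/h_\varepsilon:v\in F,\ |wz|\ge\varepsilon\}\quad\text{and}\quad\inf\{\beta w^2/h_\varepsilon:v\in F,\ |wz|>\varepsilon\}.
\]
A point of $\sD$ with $|wz|\ge\varepsilon$ has $x=\beta$ and $I(v)\ge h_\varepsilon/w^2$, because $h(1-\varepsilon)\ge h(1+\varepsilon)$. Hence both infima equal $1$ when $F=\sT$, and they always lie in $[1/2,1]$. Given $a\in(1/2,1)$, choose $w$ with $\beta w^2=ah_\varepsilon$. For $\varepsilon'$ slightly larger than $\varepsilon$, the set $\sT\cup\{(\beta,w,\varepsilon'/w)\}$ is admissible, and both infima equal $a$.\qed

\section{Final remarks}
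The bound for $V_n$ in \cite[Theorem 3.1]{por} holds for all $n$ with probability $1-\delta$, and is linear in $\log(1/\delta)$. Taking $\delta=1/n$ and using \eqref{eq:tailV} shows that this term cannot be replaced by anything of smaller order than $(\log(1/\delta))^{1-\alpha/2}$. Our results are asymptotic, and it would be useful to have finite-$n$ versions with explicit constants.

Two ranges of sizes are not resolved by Theorem \ref{thm:main}. The sizes $k=n^{o(1)}$ all collapse to the origin, and a finer normalization would be needed to connect our law to the laws of the iterated logarithm in \cite{bf1}. The sizes with $\mu_n(k)=o(\log n)$ leave every compact subset of $\X$. By Corollary \ref{cor:main}, simultaneous concentration has already failed before that range begins.

\appendix
\section{Some estimates on the growth of tables}

The first estimate bounds the conditional mean number of ordinary tables that have size $k$ at time $t$ and size $l$ at time $t+s$.

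\begin{lemma}\label{lem:overlap}
For $t\ge1$, $0<s\le1$ and $k,l\in\N$,
\[
\lambda_t(k)\,q_s(k,l)\le C\,(ls)^{-1/3}\min\{\lambda_t(k),\lambda_{t+s}(l)\},
\]
where $C$ depends only on $\alpha$.
\end{lemma}

\begin{proof}
We may assume $l\ge k$. We use the standard fact that every atom of a Poisson or binomial law with variance $\sigma^2$ has mass at most $C/\sigma$.

The negative binomial law of the increment of a table is compound Poisson. Its number of unit jumps is Poisson with mean $(k-\alpha)(1-e^{-s})\ge cks$, and is independent of the other jumps. Hence $q_s(k,l)\le C(ks)^{-1/2}$. The mean size after time $s$ is $\alpha+(k-\alpha)e^s\le ek$, so Markov's inequality gives $q_s(k,l)\le ek/l$. Combining these bounds with exponents $2/3$ and $1/3$ yields $q_s(k,l)\le C(ls)^{-1/3}$.

On the other hand, \eqref{eq:nb} and \eqref{eq:lambda} give
\[
\frac{\lambda_t(k)\,q_s(k,l)}{\lambda_{t+s}(l)}=\binom lk a^k(1-a)^{l-k},\qquad a:=\frac{e^t-1}{e^{t+s}-1}.
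\]
Here $a\ge1/(e+1)$ and $1-a\ge1-e^{-s}\ge s/2$. The ratio is therefore at most $\min\{1,C(ls)^{-1/2}\}\le C(ls)^{-1/3}$.
\end{proof}

\begin{lemma}\label{lem:small}
Fix $j\in\N$. For $n\ge4j$ and $\eta\in(0,1)$, the probability that customers $1,\dots,j$ all lie in parts of $\sP_n$ of size at most $\eta n$ is at most $C\eta^{(1-\alpha)j}$, where $C$ depends only on $\alpha,\theta,j$.
\end{lemma}

\begin{proof}
We may assume $j\eta\le1/4$. Condition on $\sP_j$, and let $U$ be the number of customers among $j+1,\dots,n$ who join one of its tables. These choices form a P\'olya urn with initial weights $a=j-\alpha V_j\ge(1-\alpha)j$ and $b=\theta+\alpha V_j>0$. Put $m=n-j$. For $0\le i\le n/4$, Stirling's formula gives
\[
\Pp(U=i\mid\sP_j)=\frac{\Gamma(i+a)}{i!\,\Gamma(a)}\cdot\frac{\Gamma(m-i+b)}{(m-i)!\,\Gamma(b)}\cdot\frac{m!\,\Gamma(a+b)}{\Gamma(m+a+b)}\le C(i+1)^{a-1}n^{-a}.
\]
The event in the lemma implies $U+1\le j\eta n$. Summing over these values of $U$ bounds its conditional probability by $C\eta^a\le C\eta^{(1-\alpha)j}$.
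\end{proof}

\begin{thebibliography}{99}

\bibitem{bkw} C. Banderier, M. Kuba and M. Wallner. Phase transitions of composition schemes: Mittag-Leffler and mixed Poisson distributions. \emph{Ann. Appl. Probab.} 34, 2024.

\bibitem{beer} G. Beer. \emph{Topologies on Closed and Closed Convex Sets}. Kluwer, 1993.

\bibitem{bf1} B. Bercu and S. Favaro. A martingale approach to Gaussian fluctuations and laws of iterated logarithm for Ewens--Pitman model. arXiv:2404.07694, 2024.

\bibitem{bf2} B. Bercu and S. Favaro. A new look on large deviations and concentration inequalities for the Ewens--Pitman model. arXiv:2503.06783, 2025.

\bibitem{derrida} B. Derrida. A generalization of the random energy model which includes correlations between energies. \emph{J. Physique Lett.} 46, 1985.

\bibitem{dw} L. D\"umbgen and J. A. Wellner. The density ratio of Poisson binomial versus Poisson distributions. \emph{Statist. Probab. Lett.} 165, 2020.

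\bibitem{ff} S. Favaro and S. Feng. Large deviation principles for the Ewens--Pitman sampling model. arXiv:1406.7382, 2014.

\bibitem{ffg} S. Favaro, S. Feng and F. Gao. Moderate deviations for Ewens--Pitman exchangeable random partitions. arXiv:1610.03328, 2016.

\bibitem{fh} S. Feng and F. M. Hoppe. Large deviation principles for some random combinatorial structures in population genetics and Brownian motion. \emph{Ann. Appl. Probab.} 8, 1998.

\bibitem{gw} J. Garza and Y. Wang. Second-order fluctuations for a phase transition in random partitions. arXiv:2607.01946, 2026.

\bibitem{ik} A. Iksanov and V. Kotelnikova. A law of the iterated logarithm for small counts in Karlin's occupancy scheme. arXiv:2310.06087, 2023.

\bibitem{jiang} T. Jiang. Maxima of entries of Haar distributed matrices. \emph{Probab. Theory Related Fields} 131, 2005.

\bibitem{kendall} D. G. Kendall. Branching processes since 1873. \emph{J. London Math. Soc.} 41, 1966.

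\bibitem{pz} Z. Peng and Y. Zhou. Precise deviations for the Ewens--Pitman model. arXiv:2512.12323, 2025.

\bibitem{por} A. Pereira, R. I. Oliveira and R. Ribeiro. Concentration in the Generalized Chinese Restaurant Process. arXiv:1806.09656, 2018.

\bibitem{pitman} J. Pitman. \emph{Combinatorial Stochastic Processes}. Lecture Notes in Mathematics 1875. Springer, 2006.

\bibitem{strassen} V. Strassen. An invariance principle for the law of the iterated logarithm. \emph{Z. Wahrscheinlichkeitstheorie verw. Gebiete} 3, 1964.

\bibitem{tavare} S. Tavar\'e. The birth process with immigration, and the genealogical structure of large populations. \emph{J. Math. Biol.} 25, 1987.

\end{thebibliography}

\end{document}
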